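# A Universal Critic for Distributed Reinforcement Learning in Plants with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how networked agents with private rewards should choose the features of a linear critic. The plant is any measurable system in $\mathbb R^n$ with an additive Gaussian noise component of known variance. Rewards are bounded, and are counted until the state leaves a box of half-width $X$ noise standard deviations. For fixed $n$ and discount factor, we construct one set of $O((X^2\log(1/\delta))^n)$ features that serves all such plants, rewards and policies. For data collected mainly in the box, off-policy TD(0) is stable, and one Bellman backup of its limit is uniformly within $\delta$ of the action-value function. The value function itself need not be approximated. This number of features is order-optimal when $\delta$ is below a fixed negative power of $X$. We also give a distributed actor-critic algorithm that uses one trajectory. For smooth policies with bounded likelihood ratios, its error depends on data coverage and requires no approximability assumption.

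## 1. INTRODUCTION

In distributed multi-agent reinforcement learning (MARL), agents control a common plant, observe private rewards, and communicate only with neighbors. Tabular algorithms such as that of Kar et al. (2013) were followed by policy evaluation with linear features in Wai et al. (2018) and by actor-critic methods in Zhang et al. (2018a,b). Heredia and Mou (2019) treated continuous spaces and discounted rewards. As in Bhatnagar et al. (2009), their guarantee assumes that the bias caused by the features is small. Finite-time results such as Chen et al. (2022) carry this bias as an additive error. The assumption is hard to justify in a network, because the agents must agree on features while none of them knows the plant or the team reward. Reusing data adds a second difficulty, since off-policy temporal-difference (TD) learning can diverge (Baird, 1995; Tsitsiklis and Van Roy, 1997).

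Our starting point is the two-stage critic of Heredia and Mou (2019), which first learns a state-value function and then uses its one-step backup as the target for action values. We show that, under Gaussian plant noise, this backup can be exponentially accurate even when the first stage is completely inaccurate. The features that achieve this do not depend on the plant, rewards, policy or number of agents, and they also make off-policy TD(0) stable. We then prove a matching lower bound at high accuracy and build a distributed actor on these features.

Earlier remedies need more knowledge or many more features. The stable representations of Ghosh and Bellemare (2020) are built from the transition matrix. Ren et al. (2022) exploit Gaussian noise through features that depend on the dynamics, which must belong to a known class. Munos and Szepesvári (2008) require Bellman backups to be approximable. State aggregation is the classical choice that is safe for every plant (Gordon, 1995), but we show that it needs at least order $1/\delta$ features.

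Closest in spirit are Uehara et al. (2020), who show that linear TD estimates of a policy's return can be justified by realizability of a density ratio, and Huang et al. (2023), who learn occupancies in low-rank models with density features. Here nothing is assumed realizable, and the critic is ordinary TD(0). The gain from iterating a Galerkin solution once goes back to Sloan (1976). Lemma 1 is a complex-variable form of a regularity property of Gaussian mixtures in Polyanskiy and Wu (2016).

*Notation.* We write $|\cdot|$ for the Euclidean or operator norm and $\|\cdot\|_\infty$ for the supremum norm. The density of $\mathcal N(y,I)$ is $\varphi_y$, and $SV(y)=\int\varphi_yV\,dx$. The symbol $\lesssim$ hides an absolute constant.

## 2. PROBLEM FORMULATION

Consider $m$ agents on a connected undirected graph. All observe the state $x(t)\in\mathbb R^n$ and the joint input $u(t)=col\{u_1(t),\dots,u_m(t)\}$. Only agent $i$ observes $r_i(t)=r_i(x(t),u(t))$, and the team reward is $R=\frac1m\sum_ir_i$. After scaling the state, the plant is

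$$x(t+1)=y(t)+\xi(t),\qquad y(t)\sim F(\cdot\,|\,x(t),u(t)),\tag{1}$$

where $\xi(t)\sim\mathcal N(0,I)$ is independent of $y(t)$ and the past. The Borel kernel $F$ is unknown and arbitrary, and $y(t)$ is not observed. This includes any measurable drift with Gaussian noise of covariance $\Sigma(x,u)\succeq I$.

Let $PV(x,u)=\int SV\,dF(\cdot|x,u)$ be the expected value of $V$ at the next state. For a stationary Borel policy $\pi$, let $R_\pi$ and $P_\pi$ be the averages of $R$ and $P$ over $u\sim\pi(\cdot|x)$. Let $V_\pi$ and $Q_\pi$ be the value functions for a discount factor $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$.

Fix an integer $X\ge1$ and the operating region $B=[-X,X]^n$. Counting rewards until the state leaves $B$ gives

$$V^B_\pi=1_B\,(R_\pi+\gamma P_\pi V_\pi^B),\qquad Q^B_\pi=R+\gamma PV^B_\pi .$$

If $\varsigma$ is the first $k\ge1$ with $x(k)\notin B$, then

$$|Q_\pi-Q^B_\pi|(x,u)\le H\,\mathbb E[\gamma^\varsigma\,|\,x,u].\tag{2}$$

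Every state distribution produced by (1) has a density $\mu=\int\varphi_y\,\nu(dy)$ for a probability measure $\nu$. We call $\mu$ *admissible* if $\nu(B)\ge1/2$. It need not be related to the policy being evaluated.

Given features $\eta:\mathbb R^n\to\mathbb R^q$, let $V_\upsilon=\upsilon^\top\eta$. The TD(0) equation is

$$C\upsilon=f,\qquad C=\int\eta\,(\eta-\gamma P_\pi\eta)^\top\mu\,dx,\qquad f=\int\eta R_\pi\,\mu\,dx.\tag{3}$$

The target $R(t)+\gamma V_\upsilon(x(t+1))$ has conditional mean

$$Q_\upsilon=R+\gamma PV_\upsilon .$$

For $\delta\in(0,1]$, call $\eta$ *$(X,\delta)$-universal* if, for every plant (1), every Borel reward with $|R|\le1$, every policy and every admissible $\mu$, the integrals in (3) exist and:

- **(U1)** all eigenvalues of $C$ have positive real part;
- **(U2)** every solution of (3) satisfies $\|Q_\upsilon-Q^B_\pi\|_\infty\le\delta$.

The **problem** is to decide whether universal features exist, to find how many are needed, and to use them for distributed control.

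## 3. THE UPDATE

### 3.1 Critic Training

Partition $B$ into cubes of side $\ell=1/(8nX)$, called cells, and set

$$D=\lceil\log_2(96H^2/\delta)\rceil,\qquad \tau=24\cdot2^{-D}\le\frac{\delta}{4H^2}.$$

On each cell take the products of Legendre polynomials of total degree at most $D$, orthonormal for the uniform probability on that cell and zero elsewhere. These are the entries of $\eta$. Thus $\int\eta\eta^\top dx=\ell^nI$ and

$$q=(16nX^2)^n\binom{D+n}{n}\le\big(44X^2(D+n)\big)^n.\tag{4}$$

Each feature is bounded by $(2D+1)^{n/2}\le\sqrt q$.

Let $u(t)$ be drawn from a known policy $\bar\pi_t$, which may depend on earlier data. Let $\omega(t)$ be the likelihood ratio of $\pi$ to $\bar\pi_t$ at $(x(t),u(t))$. With Metropolis weights $W_{ij}$, the online critic is

$$\upsilon_i(t+1)=\sum_jW_{ij}\upsilon_j(t)+\frac1t\big(f_i(t)-C(t)\upsilon_i(t)\big),\tag{5}$$

where

$$C(t)=\eta(x(t))\big(\eta(x(t))-\gamma\omega(t)\eta(x(t+1))\big)^\top,\qquad f_i(t)=\omega(t)r_i(t)\eta(x(t)).$$

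Each message has length $q$.

### 3.2 Actor Training

Let $\pi_\theta$, $\theta\in\Theta\subset\mathbb R^p$, be product policies, so that each agent can execute its own component. The objective is $J(\theta)=\int V_{\pi_\theta}\rho\,dx$, where $\rho=\int\varphi_y\,\rho_0(dy)$ is a given initial density. The plant is never reset to $\rho$.

The agents store the transitions $t=1,\dots,T$ of one trajectory. Let $N_c$ count the visits to cell $c$. Call $c$ *active* if $N_c\ge N_0$, where $N_0$ is specified in Theorem 3, and delete the features of all other cells. Let $\omega_\theta(t)$, $C_\theta(t)$ and $f_{i,\theta}(t)$ be the quantities above for $\pi=\pi_\theta$. Starting from a common $\theta(0)$, each agent repeats the following steps at $\theta=\theta(k)$.

**Critic Update:**

$$\hat C=\sum_{t=1}^TC_\theta(t),\qquad \upsilon_i=\hat C^{-1}\sum_{t=1}^Tf_{i,\theta}(t),\qquad \kappa=\hat C^{-\top}\!\int\eta\rho\,dx.\tag{6}$$

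**Actor Update:**

$$s_i=\sum_{t=1}^T\kappa^\top\eta(x(t))\,\big(r_i(t)+\gamma V_{\upsilon_i}(x(t+1))\big)\nabla\omega_\theta(t),$$

$$\theta(k+1)=\Gamma\Big(\theta(k)+\frac1{Lm}\sum_is_i\Big).\tag{7}$$

Here $\Gamma$ is the projection onto $\Theta$ and $1/L$ is the step size. Differentiating (6) shows that $\frac1m\sum_is_i=\nabla\hat J(\theta)$, where $\hat J(\theta)=\frac1m\sum_i\int V_{\upsilon_i}\rho\,dx$.

Equation (6) is least-squares TD (Bradtke and Barto, 1996). The dual variable $\kappa$ reweights the visited states, as in Nachum et al. (2019). Without reweighting, a discounted critic on a running trajectory generally does not yield the gradient of $J$ (Nota and Thomas, 2020).

Network averages can be computed exactly in fewer than $m$ consensus rounds, because a polynomial in $W$ of degree less than $m$ equals $\frac1m\mathbf 1\mathbf 1^\top$ (Sundaram and Hadjicostis, 2007). All agents therefore hold the same $\theta(k)$.

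## 4. MAIN RESULT

We use the following assumptions. Only the first is needed throughout.

**(A1)** The plant is (1), and the rewards are Borel with $|r_i|\le1$.

**(A2)** The data policy is fixed, its state chain is positive Harris recurrent with an admissible invariant density $\mu$, and $\omega(t)$ is bounded.

**(A3)** For some $\Lambda\ge1$, the set $\Theta$ is compact, convex and contained in a ball of radius $\Lambda$. The policies $\pi_\theta$ have positive densities that are $C^2$ in $\theta$. For all $x,u,t,\theta$, the quantities $\omega_\theta$, $|\nabla\omega_\theta|$ and $|\nabla^2\omega_\theta|$ are at most $\Lambda$, and $\int|\nabla\log\pi_\theta|^2\pi_\theta\,du\le\Lambda^2$.

**Theorem 1.** Assume (A1), and use the features of Section 3.1.

(a) These features are $(X,\delta)$-universal.

(b) Under (A2), every $\upsilon_i(t)$ in (5) converges almost surely to the solution of (3).

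(c) Let $\upsilon^k$ solve (3) for a policy $\pi_k$ and any admissible density. Suppose that $\int Q_{\upsilon^k}(x,u)\,\pi_{k+1}(du|x)\ge\sup_uQ_{\upsilon^k}(x,u)-\delta$ for all $x$ and $k\ge0$. Then, for every policy $\pi$,
$$Q^B_{\pi_k}\ge Q^B_\pi-2H\gamma^k-3H^2\delta .$$

**Theorem 2.** Fix $n$ and $\gamma$. There is $c_0>0$ such that, for $X\ge4$ and $\delta\le X^{-1/c_0}$, all $(X,\delta)$-universal features satisfy
$$q\ge c_0\big(X^2\log(1/\delta)\big)^n .$$
If the features are indicators of disjoint sets, then $q\ge c_0X^{-n}/\delta$. Both bounds hold even if only (U2) is required, only for on-policy data, and only for the plant $x(t+1)=u(t)+\xi(t)$ with $u\in[-X/2,X/2]^n$.

In this range of $\delta$, the smallest universal critic therefore has $\Theta\big((X^2\log(1/\delta))^n\big)$ features.

For the next result, let $d_\theta$ be the normalized discounted state distribution of $\pi_\theta$ started from $\rho$. Set $\chi=\sqrt{N_0/N_c}$ on each active cell $c$, and $\chi=1$ elsewhere.

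**Theorem 3.** Assume (A1) and (A3). For $\alpha\in(0,1)$ and a sufficiently large absolute constant $C_0$, put
$$\iota=p\log(2\Lambda qT/\alpha),\qquad N_0=C_0H^2\Lambda^2q^6\iota,\qquad L=3\Lambda^2H^3 .$$
With probability at least $1-\alpha$, the following holds whenever at least half of $y(0),\dots,y(T-1)$ lie in $B$. For all $\theta\in\Theta$, the matrix $\hat C$ is invertible and
$$\max\{|\hat J-J|,\ |\nabla\hat J-\nabla J|\}(\theta)\le\epsilon(\theta):=C_0\sqrt p\,\Lambda H^3\big(\delta+\|\chi\|_{L^2(d_\theta)}\big).\tag{8}$$
With $\epsilon=\sup_\theta\epsilon(\theta)$ and $\mathcal G(\theta)=L\,|\Gamma(\theta+\nabla J(\theta)/L)-\theta|$, the actor satisfies
$$\frac1K\sum_{k<K}\mathcal G(\theta(k))^2\le\frac{16HL}{K}+10\epsilon^2.\tag{9}$$
Moreover, a maximizer of $\hat J$ over a finite $\epsilon/(\Lambda H^2)$-net of $\Theta$ has objective at least $\max_\Theta J-3\epsilon$.

**Remark 1.** Theorem 1 cannot be obtained by approximating value functions. Take $x(t+1)=\xi(t)$ and any finite set of square-integrable features. By Lyapunov's convexity theorem, some reward $r(x)\in\{-1,1\}$ is orthogonal in $L^2(\varphi_0)$ to the constants and to all features. Then $V_\pi=r$, while its best approximation is zero.

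**Remark 2.** Theorem 3 needs no stationarity or mixing. If $d_\theta(c)\le\mathcal C\max\{N_c,N_0\}/T$ for all $c$ and $\theta$, then
$$\|\chi\|_{L^2(d_\theta)}^2\le d_\theta(\mathbb R^n\setminus B)+\mathcal CqN_0/T .$$
If the $d_\theta$ also have uniformly sub-Gaussian tails, we can take $\delta=1/T$ and $X=O(\sqrt{\log T})$. This gives $\epsilon=O(T^{-1/2}\operatorname{polylog}T)$ when $\mathcal C$ and the other parameters are fixed.

**Remark 3.** The greedy step in Theorem 1(c) requires access to $Q_\upsilon(x,\cdot)$, for example through a one-step model. The model-free actor (7) guarantees approximate stationarity, and the net search is exponential in $p$. Although $q$ does not depend on $m$, the ratio bound $\Lambda$ can grow exponentially with $m$.

The proofs rest on three lemmas. For a cell $c$ with center $x_c$, define
$$O_c=\{x_c+z:\ z\in\mathbb C^n,\ |z|\le\sqrt n\,\ell\},\qquad \bar\varphi_y(c)=\ell^n\sup_{O_c}|\varphi_y| .$$
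Gaussian mixtures are entire functions, so they are defined on $O_c$.

**Lemma 1.** If $\mu$ is admissible, then $|\mu-\mu(x_c)|\le\mu(x_c)/2$ on $O_c$. Also $\sum_c\bar\varphi_y(c)\le2$ for every $y$, and $\bar\varphi_y(c)\le3\int_c\varphi_y\,dx$ for $y\in B$.

*Proof.* Let $Y$ have law proportional to $\varphi_y(x_c)\nu(dy)$. Then
$$\frac{\mu(x_c+z)}{\mu(x_c)}=\mathbb E\exp\big(z^\top(Y-x_c)-z^\top z/2\big).$$
Since $\nu(B)\ge1/2$ and $B$ has diameter $2\sqrt nX$,
$$\mathbb Ee^{|Y-x_c|^2/2}=\Big(\int e^{-|y-x_c|^2/2}\nu(dy)\Big)^{-1}\le2e^{2nX^2}\le e^{3nX^2}.$$
For $0<|z|\le\sqrt n\ell$, put $a=|z|/(2\sqrt nX)\le1$. Then $|z||Y-x_c|\le a|Y-x_c|^2/2+\sqrt nX|z|$. Jensen's inequality gives
$$\Big|\frac{\mu(x_c+z)}{\mu(x_c)}-1\Big|\le\mathbb Ee^{|z||Y-x_c|+|z|^2/2}-1\le e^{3\sqrt nX|z|}-1\le e^{3/8}-1<\frac12 .$$
This proves the first claim. Applying it to $\mu=\varphi_y$ proves the last.

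For the second claim, use $|\varphi_y(x_c+z)|=\varphi_y(x_c+\operatorname{Re}z)\,e^{|\operatorname{Im}z|^2/2}$. Every $x\in c$ is within $3/(16\sqrt n)$ of $x_c+\operatorname{Re}z$, so
$$\sup_{O_c}|\varphi_y|\le e^{1/128}\varphi_y(x)\,e^{3|x-y|/(16\sqrt n)} .$$
Integrate over the cells and use $2|x-y|/\sqrt n\le1+|x-y|^2/n$. The sum is at most $e^{1/128+3/32}(1-\frac3{16n})^{-n/2}<2$. ∎

The next lemma is the key step. It says that, after smoothing, a polynomial fit to an arbitrary bounded function behaves like the pointwise solution. The complex parameter is used for stability.

**Lemma 2.** Let $\mu$ be admissible, $\operatorname{Re}\lambda\ge0$, and $g$ a bounded complex Borel function. Let $V$ be a polynomial of degree at most $D$ on a cell $c$. Suppose that $(\mu+\lambda)V-\mu g$ is orthogonal in $L^2(c,dx)$ to all such polynomials. Then
$$\Big(\ell^{-n}\int_c|V|^2dx\Big)^{1/2}\le3\|g\|_\infty,$$
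and, for every $y$,
$$\Big|\int_c\varphi_y\Big(V-\frac{\mu g}{\mu+\lambda}\Big)dx\Big|\le\frac\tau2\,\bar\varphi_y(c)\|g\|_\infty .$$

*Proof.* Put $\mu_0=\mu(x_c)$ and $\zeta=\mu_0+\lambda$, so $|\zeta|\ge\mu_0$. Lemma 1 gives $|\mu+\lambda-\zeta|\le|\zeta|/2$ on $O_c$. Let $v$ be the root mean square of $V$ on $c$. Testing the orthogonality against $V$ itself gives $\frac12|\zeta|v^2\le\frac32\mu_0\|g\|_\infty v$. Hence $v\le3\mu_0\|g\|_\infty/|\zeta|$, which proves the first bound.

It follows that the residual $e=(\mu+\lambda)V-\mu g$ satisfies
$$\int_c|e|\,dx\le6\ell^n\mu_0\|g\|_\infty .$$
The function $h=\varphi_y/(\mu+\lambda)$ is holomorphic near $O_c$, and $\sup_{O_c}|h|\le2\bar\varphi_y(c)/(\ell^n\mu_0)$. For $x\in c$, the points $x_c+z(x-x_c)$ with $z\in\mathbb C$, $|z|\le2$, lie in $O_c$. By Cauchy's estimates in $z$, the degree-$D$ Taylor polynomial $h_D$ of $h$ at $x_c$ satisfies $|h-h_D|\le2^{-D}\sup_{O_c}|h|$ on $c$.

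The integral to be bounded equals $\int_che\,dx=\int_c(h-h_D)e\,dx$. Its modulus is at most $12\cdot2^{-D}\bar\varphi_y(c)\|g\|_\infty$. ∎

For the sampled version, let $\upsilon$ range over coefficients on the active cells, with blocks $\upsilon_c$, and define the norm
$$\|\upsilon\|=\max\big\{\|SV_\upsilon\|_\infty,\ \tfrac13\max_c|\upsilon_c|\big\}.$$
Let $\partial_0$ be the identity and $\Lambda_0=1$. For $1\le j\le p$, let $\partial_j=\partial/\partial\theta_j$ and $\Lambda_j=\Lambda$. With $G=\sum_t\eta(x(t))\eta(x(t))^\top$ and $s\in\{0,1\}$, define
$$\mathcal B_j(s,\upsilon)=G^{-1}\sum_t\partial_j\omega_\theta(t)\,\eta(x(t))\big(sR(t)+\gamma V_\upsilon(x(t+1))\big),$$
$$g(x)=\int\partial_j\pi_\theta(u|x)\,(sR+\gamma PV_\upsilon)(x,u)\,du .$$
Note that $\|g\|_\infty\le\Lambda_j(s+\gamma\|\upsilon\|)$.

**Lemma 3.** In the setting of Theorem 3, with probability at least $1-\alpha$, the following holds whenever $\mu=\frac1T\sum_{t=1}^T\varphi_{y(t-1)}$ is admissible. The matrix $G$ is invertible and, for all $\theta,j,s,\upsilon$,
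$$\|\mathcal B_j(s,\upsilon)\|\le(1+\tau)\|g\|_\infty+\frac{s+\|\upsilon\|}{4H},\tag{10}$$
$$|SV_{\mathcal B_j(s,\upsilon)}-Sg|\lesssim\Lambda_j(s+\|\upsilon\|)(\tau+S\chi)\quad\text{pointwise}.\tag{11}$$

*Proof.* Before deleting any features, consider the scalar sequences $a(t)$ of the three forms
$$\eta_k(x(t))\eta_l(x(t)),\qquad\partial_j\omega_\theta(t)\eta_k(x(t))R(t),\qquad\partial_j\omega_\theta(t)\eta_k(x(t))\eta_l(x(t+1)),$$
where $\eta_k$ is supported on $c$. They satisfy $|a(t)|\le A1_c(x(t))$, with $A=q$ for the first form and $A=\Lambda q$ for the others. The first form includes $1_c(x(t))$, for which we take $A=1$.

Let $\mathcal F_t$ be the history up to and including $y(t-1)$. Given $\mathcal F_t$, the state $x(t)$ has density $\varphi_{y(t-1)}$, and $a(t)$ is $\mathcal F_{t+2}$-measurable. Thus $(a(t)-\mathbb E[a(t)|\mathcal F_t])/A$ is a martingale difference sequence along even $t$, and also along odd $t$. Its terms are bounded by 2, and its total conditional variance is at most $T\mu(c)$, where $\mu(c)=\int_c\mu\,dx$.

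Fix $\lambda\in(0,1/2]$ and $b>0$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives the usual exponential supermartingale. It bounds each of the two sums in modulus by $\lambda T\mu(c)+b/\lambda$, except with probability $2e^{-b}$. Take a union bound over dyadic $\lambda\ge1/(2T)$, all indices, and a $1/T$-net of $\Theta$ with at most $(3\Lambda T)^p$ points. Each $a(t)$ is $A$-Lipschitz in $\theta$. We obtain, with probability at least $1-\alpha$ and simultaneously for all $\theta$,
$$\Big|\sum_t\big(a(t)-\mathbb E[a(t)|\mathcal F_t]\big)\Big|\lesssim A\big(\sqrt{T\mu(c)\iota}+\iota\big).\tag{12}$$

On an active cell, (12) applied to $1_c$ gives $N_c/2\le T\mu(c)\le2N_c$. The right side of (12) is therefore $\lesssim A\sqrt{N_c\iota}$. By Lemma 1, the block $\bar G_c=T\int\eta_c\eta_c^\top\mu\,dx$ is at least $(N_c/6)I$. Also $|G_c-\bar G_c|\lesssim q^2\sqrt{N_c\iota}$. The choice of $N_0$ gives $G_c\succeq(N_c/12)I$.

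Let $\bar\upsilon_c=\bar G_c^{-1}T\int\eta_cg\mu\,dx$. Lemma 2 applies to $V_{\bar\upsilon}$ with $\lambda=0$, so $|\bar\upsilon_c|\le3\|g\|_\infty$. The vector $T\int\eta_cg\mu\,dx$ is the same linear combination of the conditional means in (12) as $G_c\mathcal B_j(s,\upsilon)_c$ is of the sums $\sum_ta(t)$. Adding these deviations and $(G_c-\bar G_c)\bar\upsilon_c$ yields
$$|G_c(\mathcal B_j(s,\upsilon)_c-\bar\upsilon_c)|\lesssim\Lambda q^3\sqrt{N_c\iota}\,(s+\|\upsilon\|).$$
For large $C_0$, it follows that
$$|\mathcal B_j(s,\upsilon)_c-\bar\upsilon_c|\le\frac{s+\|\upsilon\|}{8H}\sqrt{N_0/N_c}.\tag{13}$$

Let $B'$ be the union of the active cells. Lemmas 1 and 2 give $\|S(V_{\bar\upsilon}-1_{B'}g)\|_\infty\le\tau\|g\|_\infty$. Changing block $c$ by a vector $e_c$ changes $SV(y)$ by at most $\bar\varphi_y(c)|e_c|$. Together with (13), these facts prove (10).

For (11), the part of $g$ outside $B'$ contributes at most $\|g\|_\infty S\chi$. It remains to check that
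$$\sum_{c\text{ active}}\bar\varphi_y(c)\sqrt{N_0/N_c}\le4S\chi(y).$$
For $y\in B$, this follows from the last claim of Lemma 1. For $y\notin B$, the left side is at most 2, while $S\chi(y)\ge\int_{\mathbb R^n\setminus B}\varphi_y\,dx\ge1/2$. ∎

**Proof of Theorem 1.** (a) Suppose that $C\upsilon=-\ell^n\lambda\upsilon$ with $\upsilon\in\mathbb C^q$ and $\operatorname{Re}\lambda\ge0$. Put $V=V_\upsilon$ and $g=\gamma P_\pi V$. Since $\ell^n\upsilon=\int\eta V\,dx$, we have
$$\int\eta\,\big((\mu+\lambda)V-\mu g\big)dx=0 .$$
Sum Lemma 2 over the cells and use $|\mu/(\mu+\lambda)|\le1$ on $\mathbb R^n$. This gives
$$\|SV\|_\infty\le(1+\tau)\|g\|_\infty\le\gamma(1+\tau)\|SV\|_\infty .$$
As $\gamma(1+\tau)<1$, we get $SV=0$ and hence $g=0$. The first bound of Lemma 2 then gives $\upsilon=0$. This proves (U1).

Now let $\upsilon$ solve (3), and put
$$g=R_\pi+\gamma P_\pi V_\upsilon,\qquad g^*=R_\pi+\gamma P_\pi V^B_\pi,\qquad E=\|S(V_\upsilon-V_\pi^B)\|_\infty .$$
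Then $\|g^*\|_\infty\le H$, $\|g-g^*\|_\infty\le\gamma E$, and
$$V_\upsilon-V^B_\pi=(V_\upsilon-1_Bg)+1_B(g-g^*).$$
Lemma 2 with $\lambda=0$ gives $E\le\tau(H+\gamma E)+\gamma E$. Hence $E\le2\tau H^2\le\delta$. Since $\|Q_\upsilon-Q_\pi^B\|_\infty\le\gamma E$, (U2) follows.

(b) We use the following result of Walk and Zsidó (1989). Suppose that bounded sequences $C(t)$ and $f(t)$ have Cesàro limits $C$ and $f$, and that all eigenvalues of $C$ have positive real part. Then the recursion $z(t+1)=z(t)+t^{-1}(f(t)-C(t)z(t))$ converges to $C^{-1}f$.

Because $W$ is doubly stochastic and $C(t)$ is common to all agents, the average of (5) obeys this recursion with $f(t)=\frac1m\sum_if_i(t)$. By (A2) and the ergodic theorem, the Cesàro limits are almost surely those in (3). Part (a) supplies the spectral condition. Finally, the norm $\Delta(t)$ of the stacked deviations from the average satisfies
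$$\Delta(t+1)\le\big(|W-\tfrac1m\mathbf 1\mathbf 1^\top|+O(1/t)\big)\Delta(t)+O(1/t).$$
Since $|W-\frac1m\mathbf 1\mathbf 1^\top|<1$, we have $\Delta(t)\to0$.

(c) We follow the approximate policy iteration argument of Bertsekas and Tsitsiklis (1996). Write $Q_k=Q^B_{\pi_k}$, and let $\mathcal T_\pi Q=R+\gamma P(1_B\int Q\,d\pi)$. This operator is a monotone $\gamma$-contraction. By (U2), $\mathcal T_{\pi_{k+1}}Q_k\ge\mathcal T_\pi Q_k-3\gamma\delta$ for every $\pi$.

Taking $\pi=\pi_k$ and iterating gives $Q_{k+1}\ge Q_k-3\gamma H\delta$. Applying $\mathcal T_{\pi_{k+1}}$ once more gives $Q_{k+1}\ge\mathcal T_\pi Q_k-3\gamma H\delta$ for every $\pi$. Therefore
$$\sup(Q^B_\pi-Q_{k+1})_+\le\gamma\sup(Q^B_\pi-Q_k)_++3H\delta,$$
and induction proves the claim. ∎

**Proof of Theorem 2.** We first show that the features must approximate a family of translates. We then bound the approximate rank of that family.

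Let $a=X/4$ and $I=[-a,a]^n$. For $b\in I$, let the policy $\pi_b$ choose the input coordinates $b_j\pm a$ independently with equal probabilities, regardless of the state. Its invariant density is admissible and equals
$$\mu_b=e^{-na^2/2}\frac{\varphi_b}{\Psi_b},\qquad\Psi_b(x)=\prod_{j=1}^n\operatorname{sech}\big(a(x_j-b_j)\big).$$
Let $\mathcal E\subset L^1(I)$ be spanned by the constants and the features. Take any Borel $h$ with $|h|\le1$ and $\int_Ihg\,dx=0$ for all $g\in\mathcal E$. Give every agent the state reward
$$r=c_1\,1_I\,h\,\Psi_b/\varphi_b,\qquad c_1=(8\pi)^{-n/2}.$$
We have $|r|\le1$, because $e^{z^2/2}\operatorname{sech}(az)\le2$ for $|z|\le2a$.

By construction, $r$ is orthogonal under $\mu_b$ to the constants and the features. Hence $\upsilon=0$ solves (3), while $V^B_{\pi_b}=V_{\pi_b}=r$. At the input $u=b$, (U2) gives $\gamma c_1|\int_Ih\Psi_b\,dx|\le\delta$. By the Hahn–Banach theorem, $\Psi_b$ is within $\delta/(\gamma c_1)$ of $\mathcal E$ in $L^1(I)$.

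Substitute $z=ax$ and put $I'=[-a^2,a^2]^n$. A single space of dimension at most $q+1$ then contains, for every $\beta\in I'$, a function $g_\beta$ with
$$\int_{I'}\Big|\prod_j\operatorname{sech}(z_j-\beta_j)-g_\beta(z)\Big|dz\le\delta_1:=\frac{a^n\delta}{\gamma c_1}.\tag{14}$$

Put $\Delta=10n/\log(1/\delta)$, which is at most $1/2$ for small $c_0$. The number $M$ of integers $j$ with $|j|\Delta\le a^2-\Delta$ satisfies $a^2/\Delta\le M\le2a^2/\Delta$. Let $\mathsf t(z)=(1-|z|/\Delta)_+$ and $\mathsf k=\operatorname{sech}*\,\mathsf t$. The Fourier transform of $\mathsf k$ is
$$\hat{\mathsf k}(w)=\pi\operatorname{sech}(\pi w/2)\,\Delta\Big(\frac{\sin(\Delta w/2)}{\Delta w/2}\Big)^2\ge0 .$$
For $|\vartheta|\le\pi$, Poisson summation and the term $l=0$ give
$$\sum_{j\in\mathbb Z}\mathsf k(\Delta j)e^{-\mathrm ij\vartheta}=\frac1\Delta\sum_{l\in\mathbb Z}\hat{\mathsf k}\Big(\frac{\vartheta+2\pi l}\Delta\Big)\ge\frac4\pi\operatorname{sech}\frac{\pi^2}{2\Delta}\ge e^{-5/\Delta}.$$
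Thus the symmetric $M\times M$ Toeplitz matrix $[\mathsf k(\Delta(j-l))]$ has least eigenvalue at least $e^{-5/\Delta}$. Its $n$-fold tensor power $\mathsf A$ has least eigenvalue at least $e^{-5n/\Delta}=\sqrt\delta$.

On the same multi-indices, define
$$\mathsf A'_{jl}=\int g_{\Delta l}(z)\prod_{k=1}^n\mathsf t(z_k-\Delta j_k)\,dz .$$
This matrix has rank at most $q+1$. The product tents are supported in $I'$ and sum to at most one. By (14), each column of $\mathsf A-\mathsf A'$ has absolute sum at most $\delta_1$. Consequently
$$|\mathsf A-\mathsf A'|\le M^{n/2}\delta_1=O_{n,\gamma}\big(X^{2n}\log^{n/2}(1/\delta)\,\delta\big)<\sqrt\delta$$
for small $c_0$. Hence $\mathsf A'$ is invertible, and
$$q+1\ge M^n\ge\Big(\frac{X^2\log(1/\delta)}{160n}\Big)^n .$$

If the features are indicators of disjoint sets, $g_0$ takes at most $q+1$ values. On $[1/2,1]^n\subset I'$, the derivative of $\prod_j\operatorname{sech}z_j$ in $z_1$ is negative and bounded away from zero. So, for some $c_n>0$, this function is at distance at least $c_n/(q+1)$ from all those values on half of that cube. Then (14) gives $q+1\ge2^{-n-1}c_n/\delta_1$. Decreasing $c_0$ proves both claims. ∎

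**Proof of Theorem 3.** Work on the event of Lemma 3 and fix $\theta$. By (10), the linear map $\mathcal B_0(0,\cdot)=I-G^{-1}\hat C$ has norm at most
$$\gamma(1+\tau)+\frac1{4H}\le1-\frac1{2H}.$$
So $\hat C$ is invertible. The average $\upsilon=\frac1m\sum_i\upsilon_i$ satisfies
$$\upsilon=\mathcal B_0(1,\upsilon),\qquad\partial_j\upsilon=\mathcal B_j(1,\upsilon)+\mathcal B_0(0,\partial_j\upsilon)\quad(j\ge1).\tag{15}$$
By (10), $\|\upsilon\|\lesssim H$ and $\|\partial_j\upsilon\|\lesssim\Lambda H^2$.

Let $\mathcal K$ be the transition operator of the chain $y(t)$ under $\pi_\theta$. The function $Z=SV_{\pi_\theta}$ solves $Z=SR_{\pi_\theta}+\gamma\mathcal KZ$. Assumption (A3) allows this equation to be differentiated twice. Put $E=SV_\upsilon-Z$ and $\beta=\tau+S\chi$. Applying (11) to (15) and subtracting the equations for $Z$ and $\partial_jZ$ gives
$$(I-\gamma\mathcal K)E=e_0,\qquad(I-\gamma\mathcal K)\partial_jE=\gamma(\partial_j\mathcal K)E+e_j,$$
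where $|e_0|\lesssim H\beta$ and $|e_j|\lesssim\Lambda H^2\beta$.

Let $\nu_\theta=(1-\gamma)\sum_k\gamma^k\rho_0\mathcal K^k$, so that $d_\theta=\int\varphi_y\,\nu_\theta(dy)$. Write $\|\cdot\|_2$ for the norm of $L^2(\nu_\theta)$. For bounded $h$, Cauchy–Schwarz and (A3) give $|\mathcal Kh|^2\le\mathcal K(h^2)$ and $|(\partial_j\mathcal K)h|^2\le\Lambda^2\mathcal K(h^2)$. Since $\gamma\nu_\theta\mathcal K\le\nu_\theta$,
$$\|\gamma\mathcal Kh\|_2\le\sqrt\gamma\,\|h\|_2,\qquad\|\gamma(\partial_j\mathcal K)h\|_2\le\Lambda\|h\|_2 .$$
In particular, $\|E\|_2\le2H\|e_0\|_2\lesssim H^2\|\beta\|_2$.

Now $\hat J-J=\int E\,d\rho_0$, and $\int h\,d\rho_0=H\int(I-\gamma\mathcal K)h\,d\nu_\theta$ for bounded $h$. Therefore
$$|\hat J-J|\lesssim H^2\|\beta\|_2,\qquad|\partial_j\hat J-\partial_jJ|\lesssim\Lambda H^3\|\beta\|_2 .$$
Jensen's inequality gives $\|\beta\|_2\le\delta+\|\chi\|_{L^2(d_\theta)}$, which proves (8).

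Differentiating the equation for $Z$ along a unit direction gives
$$|J|\le H,\qquad|\nabla J|\le\Lambda H^2,\qquad|\nabla^2J|\le H(\Lambda H+2\Lambda^2H^2)\le L .$$
Let $\Delta_k=\theta(k+1)-\theta(k)$. The projection in (7) implies $\Delta_k^\top\nabla\hat J(\theta(k))\ge L|\Delta_k|^2$. Hence
$$J(\theta(k+1))-J(\theta(k))\ge\frac L2|\Delta_k|^2-\epsilon|\Delta_k|\ge\frac L4|\Delta_k|^2-\frac{\epsilon^2}L .$$
Summing yields $\frac1K\sum_{k<K}L^2|\Delta_k|^2\le8HL/K+4\epsilon^2$. Since $\Gamma$ is nonexpansive, $\mathcal G(\theta(k))\le L|\Delta_k|+\epsilon$, and (9) follows.

Finally, the bound on $\nabla J$ shows that the net contains an $\epsilon$-optimal point. By (8), maximizing $\hat J$ in place of $J$ loses at most another $2\epsilon$. ∎

## 5. EXAMPLE

Heredia and Mou (2019), following Zhang et al. (2018a), simulate the scalar plant
$$x(t+1)=0.9|x(t)|+v^\top u(t)+\sqrt{0.19}\,\xi(t).$$
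Replace $0.9|x|$ by any Borel function of modulus at most $0.9|x|+1$, and take any rewards satisfying (A1). Consider Gaussian policies with fixed variance and uniformly bounded means, and scale the noise to unit variance.

Bounded sets are small sets for this chain, and $|x|$ satisfies a geometric drift condition. The chain is thus positive Harris recurrent (Meyn and Tweedie, 2009). Unrolling the recursion bounds $|x(k)|$ by the initial term plus a geometrically weighted sum of constants and absolute values of Gaussian variables. The triangle inequality for the sub-Gaussian norm gives
$$\mathbb P(|x(k)|>X)\le2e^{-aX^2}$$
for some $a>0$. This holds uniformly in $k$ and in the policy, from a stationary start or from a fixed bounded set of initial pairs. The same type of bound holds for $y(k)$.

For large $X$, the invariant density is therefore admissible and $\mathbb E\gamma^\varsigma\le2He^{-aX^2}$. Take $X^2$ to be a large multiple of $\log(1/\delta)$. By (2), (4) and Theorem 1, $O(\log^2(1/\delta))$ features give $|Q_\upsilon-Q_\pi|\le2\delta$ on that bounded set.

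This also controls the bias that Heredia and Mou assume to be small. Suppose that the agents hold a common policy with score $\psi$, and that the critics are computed under its stationary law without regularization. Their state-value error does not contribute to the bias $e_\theta$, since $\mathbb E[\psi|x]=0$. If the second-stage features span the components of $\psi$, the regression residual does not contribute either. Then
$$|e_\theta|=\big|\mathbb E[(Q_\pi-Q_\upsilon)\psi]\big|\le\big(\delta+H\sqrt{\mathbb E\gamma^\varsigma}\big)\sqrt{\mathbb E|\psi|^2}\le2\delta\sqrt{\mathbb E|\psi|^2}.$$

## 6. CONCLUSION

For plants with a Gaussian noise component and bounded rewards, agents can choose a linear critic knowing only the noise scale, the operating region, the discount factor and the desired accuracy. On admissible data this critic is stable off-policy, and its backup is uniformly accurate for rewards collected before leaving the region. At high accuracy, the necessary and sufficient number of features is of order $(X^2\log(1/\delta))^n$, regardless of the number of agents. The exponent $n$ cannot be removed for universal features, so high-dimensional plants require additional structure or features adapted to the data.
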